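# Slow Dynamics in Linear VAE: Disentanglement by SGD Noise, Entanglement of Light-Tailed Factors, and Crossover to PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The population loss of a linear variational autoencoder (VAE) depends only on the second moments of the data. It therefore cannot distinguish equally strong generative factors from their rotations. We prove that plain one-pass stochastic gradient descent (SGD) can. In input dimension $N$, the known deterministic limit describes order $N$ steps and ends at a latent rotation set by the initialization. We show that over order $N^2$ steps this rotation converges to a Langevin diffusion on the orthogonal group, whose drift increases the total kurtosis of the latent variables. Its temperature is asymptotically proportional to the learning rate, with an explicit constant. At small learning rates, SGD thus recovers independent factors of positive excess kurtosis and mixes factors of negative excess kurtosis. We also determine the crossover to principal component alignment, which occurs when the factor strengths differ by order $N^{-1/2}$.

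## 1 INTRODUCTION

A representation is disentangled when each latent variable follows one generative factor. A standard explanation of disentanglement in VAEs is that the diagonal posterior aligns the latent axes with principal components (Rolinek et al., 2019; Lucas et al., 2019). This explanation needs distinct eigenvalues. When the factors are equally strong, all rotations of an optimal linear VAE are optimal too.

Ichikawa and Hukushima (2023) proved that one-pass SGD for a linear VAE on spiked data converges to an ordinary differential equation (ODE). They found that the encoder columns are orthogonal at its stable fixed points, and interpreted this as disentanglement. Their stability analysis treats one factor, and their general model gives all factors the same strength. With several factors, the ODE has a continuum of stable fixed points. All of them have orthogonal encoder columns, and almost all of them mix the factors.

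We ask which of these points SGD chooses if training continues. The answer depends on the fourth moments of the factors, which appear in neither the population loss nor the ODE.

**Contributions.**

- At a fixed small learning rate, the latent rotation converges to a reversible diffusion on the time scale $N^2$ (Theorem 4.3).
- We compute its coefficients to leading order. The drift increases kurtosis for every $\beta>0$ below the collapse threshold and all ratios of the learning rates (Theorem 5.1).
- Independent factors of positive excess kurtosis are recovered up to order and sign. Factors of negative excess kurtosis are mixed, and Gaussian factors undergo a Brownian rotation (Theorem 5.2).
- The limit theorem covers the window in which this effect competes with principal component analysis (PCA). For two factors we obtain the exact threshold (Corollary 5.3).

### 1.1 Preliminaries

For a square matrix $Z$, let $Z_d$ be its diagonal part, $Z_o=Z-Z_d$, and $\operatorname{skew}Z=(Z-Z^\top)/2$. We write $[X,Y]=XY-YX$. A scalar added to a matrix means a multiple of $I$. The letter $\Pi$ denotes a signed permutation matrix, and $\partial$ denotes the Euclidean derivative. For a function $f$ on the orthogonal group $\mathrm O(M)$, put
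$$\nabla_{ij}f(O)=\frac{d}{d\theta}f\big(O\exp(\theta(e_ie_j^\top-e_je_i^\top))\big)\Big|_{\theta=0}.$$

## 2 BACKGROUND

### 2.1 Variational Autoencoders

A $\beta$-VAE (Kingma and Welling, 2013; Higgins et al., 2017) has an encoder $q(z|x)$, a decoder $p(x|z)$ and a prior $p(z)$. Its loss on a sample is
$$l=\mathbb E_{q}[-\log p(x|z)]+\beta D_{\rm KL}[q(z|x)\|p(z)].$$

### 2.2 Rotations and Kurtosis

Let $c\in\mathbb R^M$ be centered with identity covariance. Its total excess kurtosis in the frame $O\in \mathrm O(M)$ is
$$K(O)=\sum_{i=1}^M\big(\mathbb E(O^\top c)_i^4-3\big).$$
This is the population varimax criterion (Kaiser, 1958; Rohe and Zeng, 2023), a close relative of the contrasts of independent component analysis (Comon, 1994). If the $c_j$ are independent with excess kurtoses $\kappa_j$, additivity of cumulants gives
$$K(O)=\sum_j\kappa_j\sum_iO_{ji}^4.\tag{1}$$

## 3 SETTING

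**Generative Model.** Samples have the form
$$x=\sqrt\rho\,U\,(I+\Lambda/\sqrt N)^{1/2}c+\sqrt\eta\,n ,$$
where $U\in\mathbb R^{N\times M}$ has orthonormal columns and $\Lambda$ is a fixed symmetric matrix. The model of Ichikawa and Hukushima (2023) has $\Lambda=0$ and Gaussian $c$. Put $P=\rho+\eta$, their threshold for posterior collapse.

**Linear VAE Model.** We absorb their factors $N^{-1/2}$ into the weights $W,V\in\mathbb R^{N\times M}$. Thus $p(z)=\mathcal N(0,I)$, $p(x|z)=\mathcal N(Wz,I)$ and $q(z|x)=\mathcal N(V^\top x,D)$, with $D$ diagonal and positive. With $\mu=V^\top x$ and $Q=W^\top W$, up to a constant,
$$l=\tfrac12\|x-W\mu\|^2+\tfrac12\operatorname{tr}(QD)+\tfrac\beta2\big(\|\mu\|^2+\operatorname{tr}D-\log\det D\big).$$

**Training Algorithm.** Each step takes a fresh sample and makes a gradient step on $l$. The step sizes for $W$, $V$ and $D$ are $\tau/N$, $\nu\tau/N$ and $\chi\tau/N$. This is their algorithm without weight decay, the case treated in their stability analysis. The algorithm is stopped if $D$ ceases to be positive, an event of vanishing probability below.

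**Generalization Metric.** We use their error, allowing the latent variables to be relabeled:
$$\varepsilon_g=\min_\Pi\|\sqrt\rho\,U-W\Pi\|_F^2 .$$

## 4 MACROSCOPIC DYNAMICS BEYOND THE ODE

**Definition 4.1.** The macroscopic state is $\mathcal M=(A,B,G,D)$, where
$$A=U^\top W,\quad B=U^\top V,\quad G=\Xi^\top\Xi,\quad \Xi=(I-UU^\top)\,(W\;\;V).$$
The $M\times M$ blocks of $G$ are denoted $G_{11},G_{12},G_{21},G_{22}$. For $O\in\mathrm O(M)$, put $O\mathcal M=(OA,OB,G,D)$.

These variables are equivalent to the order parameters of Ichikawa and Hukushima. We make three assumptions.

- **(A.1)** The samples are i.i.d. The law of $c$ does not depend on $N$, is centered, has identity covariance, and has all moments finite. The noise $n\sim\mathcal N(0,I_N)$ is independent of $c$.
- **(A.2)** The parameters $M\ge2$, $\rho,\eta,\nu,\chi>0$ and $0<\beta<P$ are fixed.
- **(A.3)** The initial weights are independent of the data, and $\mathcal M^0$ converges in probability to a deterministic state $\bar{\mathcal M}$.

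The ODE $\dot{\mathcal M}=F(\mathcal M)$ governing order $N$ steps is written out in Supplement A. It depends on neither $\Lambda$ nor the law of $c$.

**Proposition 4.2.** *There is $\tau_0>0$ such that, for $0<\tau<\tau_0$, the ODE has a fixed point $\mathcal M_*=(aI,bI,g\otimes I,dI)$ with $a,b,d>0$ and $g\in\mathbb R^{2\times2}$ positive definite. It extends smoothly to $\tau=0$, where*
$$a=\sqrt{P-\beta},\qquad b=a/P,\qquad g=0,\qquad d=\beta/P .$$

1. *The set $\Gamma=\{O\mathcal M_*:O\in\mathrm O(M)\}$ consists of fixed points. Apart from $\dim\Gamma$ zeros, the eigenvalues of $\partial F$ on $\Gamma$ have negative real part.*
2. *The basin $\mathcal U_\tau$ of $\Gamma$ is open. The trajectory from $\mathcal M\in\mathcal U_\tau$ converges to $\Phi(\mathcal M)\mathcal M_*$, where $\Phi:\mathcal U_\tau\to\mathrm O(M)$ is smooth.*
3. *Lebesgue-almost every state with $G\succeq0$ and $D\succ0$ belongs to $\mathcal U_\tau$ for all sufficiently small $\tau$.*

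Define $\Psi(O)=\sum_i(O^\top\Lambda O)_{ii}^2$. Its maximizers are the eigenbases of $\Lambda$, that is, the principal component frames.

**Theorem 4.3.** *Assume (A.1)–(A.3), $0<\tau<\tau_0$ and $\bar{\mathcal M}\in\mathcal U_\tau$. For all $0<s_0<s_1$, as $N\to\infty$,*
$$\big(\mathcal M^{\lfloor sN^2\rfloor}\big)_{s\in[s_0,s_1]}\ \Longrightarrow\ \big(O(s)\mathcal M_*\big)_{s\in[s_0,s_1]}$$
*in Skorokhod space. Here $O(s)$ is the diffusion on $\mathrm O(M)$ started at $\Phi(\bar{\mathcal M})$ with generator*
$$\mathcal Lf=\sum_{i<j}\Big(\sigma^2\nabla_{ij}^2f+\nabla_{ij}(\gamma K+\gamma'\Psi)\,\nabla_{ij}f\Big),\qquad \sigma^2=\frac{P\eta g_{11}}4\Big(\frac{\nu\tau b}{\nu a^2+b^2}\Big)^2 .$$
*The constants $\gamma$ and $\gamma'$ depend on neither $\Lambda$ nor the law of $c$. As $s\to\infty$, the law of $O(s)$ converges to*
$$\pi_\tau(dO)\ \propto\ \exp\Big(\frac{\gamma K(O)+\gamma'\Psi(O)}{\sigma^2}\Big)\,dO\tag{2}$$
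*on the connected component of $\Phi(\bar{\mathcal M})$, where $dO$ is Haar measure.*

The proof follows $\Phi(\mathcal M^t)$, which the ODE leaves constant. Its motion arises at second order, and symmetry under signed permutations leaves only the three terms in $\mathcal L$. The details are in Supplement B. Proposition 4.2 is proved in Supplement C.

## 5 RESULTS

### 5.1 Direction and Speed of the Rotation

Symmetry does not decide whether $\gamma$ is nonzero, or what its sign is. Put
$$\delta=\frac\beta P,\quad k=1-2\delta,\quad h=2(1-\delta),\quad q=\nu P^2,\quad r=\frac{\chi P^2}{2\beta},\quad \bar r=\frac r{4(1+q)} .$$
With $\alpha_1=1+\bar r(3+3q+k^2)$ and $\alpha_2=q+\bar r(2+4q+k^2)$, define
$$\mathcal I=\frac{\bar r}{\delta}\cdot\frac{(1+q-k^2)\alpha_2+k^2q(1+\bar r)}{\alpha_1\alpha_2-k^2q(1+\bar r)^2}.\tag{3}$$
This is positive, because $|k|<1$, $\alpha_1>1+\bar r$ and $\alpha_2>q(1+\bar r)$.

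**Theorem 5.1.** *As $\tau\to0$,*
$$\gamma=\frac{\rho^2q\,\delta^3\,\mathcal I}{8P^2(1+q)}\,\tau^2+O(\tau^3),\qquad \gamma'=\frac{\rho^2q\,\delta}{8P^2(1+q)h}\,\tau+O(\tau^2),$$
$$\sigma^2=\frac{q^2\eta^2(\rho+\eta q)}{8\rho P(P+\eta q)(1+q)^2}\,\tau^3+O(\tau^4).$$

The proof is in Supplement D. We decrease $\tau_0$ so that $\gamma,\gamma'>0$. For example, at $\rho=\eta=\beta=\nu=\chi=1$,
$$\gamma\sim\tau^2/800,\qquad\gamma'\sim\tau/80,\qquad\sigma^2\sim\tau^3/30 .$$

**Origin of the Drift.** The computation has a simple interpretation. A large sample stretches the decoder in its own direction. The posterior variance of the nearest latent axis then shrinks, and the term $\operatorname{tr}(QD)$ turns that axis toward the sample. The stretch relaxes, but the rotation remains. The effect relies on learning the posterior variances: $\mathcal I\to0$ as $\chi\to0$.

### 5.2 Steady State of Generalization Error

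Let $\varepsilon_1=(\sqrt\rho-\sqrt{P-\beta})^2$, the one-factor steady-state error found by Ichikawa and Hukushima. Limits of $\varepsilon_g$ below are limits in distribution at step $\lfloor sN^2\rfloor$, taken in the order $N\to\infty$, $s\to\infty$, $\tau\to0$.

**Theorem 5.2.** *Assume (A.1)–(A.3), let $\Lambda=0$, and let the factors be independent. For almost every $\bar{\mathcal M}$:*

- *If all $\kappa_j>0$, then $\pi_\tau$ concentrates on the signed permutations as $\tau\to0$, and $\varepsilon_g\to M\varepsilon_1$. For $\beta=\eta$ this limit is zero.*
- *If all $\kappa_j<0$ and a Hadamard matrix of order $M$ exists, then $\pi_\tau$ concentrates on the orthogonal matrices with all entries $\pm M^{-1/2}$, and*
$$\varepsilon_g\to M\varepsilon_1+2\sqrt{\rho(P-\beta)}\,(M-\sqrt M).$$
- *If all $\kappa_j=0$, then $O(s)$ is a Brownian motion and $\pi_\tau$ is uniform on its component.*

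*Proof.* By Proposition 4.2, Theorem 4.3 applies for all small $\tau$. Since $\gamma/\sigma^2\to\infty$, the law (2) concentrates on the maximizers of $K$ in its component.

A unit row satisfies $1/M\le\sum_iO_{ji}^4\le1$. The upper bound is attained exactly by signed coordinate vectors, and the lower bound exactly when all entries are $\pm M^{-1/2}$. With (1), this identifies the maximizers in the first two cases. Changing the sign of a column shows that both components contain some. In the third case $K=0$.

Finally, at $O\mathcal M_*$ we have $\varepsilon_g=M(\rho+a^2+g_{11})-2\sqrt\rho\,a\max_\Pi\operatorname{tr}(O\Pi)$. The maximum equals $M$ in the first case and $\sqrt M$ in the second. ∎

Thus SGD separates two Laplace factors, but turns two uniform factors to $45^\circ$, even if it starts at the true factors. In both cases $V^\top V\to(b^2+g_{22})I$. Orthogonality of the encoder columns therefore cannot tell the two outcomes apart.

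### 5.3 Crossover to PCA

**Corollary 5.3.** *Let $M=2$, let the factors be independent, and let $\Lambda=\operatorname{diag}(\lambda_1,\lambda_2)$. Under $\pi_\tau$, the angle $\theta$ of the first column of $O$ has density proportional to*
$$\exp\Big(\frac{\gamma(\kappa_1+\kappa_2)+\gamma'(\lambda_1-\lambda_2)^2}{4\sigma^2}\cos4\theta\Big).$$

*Proof.* Up to additive constants, $K=\frac14(\kappa_1+\kappa_2)\cos4\theta$ and $\Psi=\frac14(\lambda_1-\lambda_2)^2\cos4\theta$. ∎

If $\kappa_1+\kappa_2<0$, the most likely frame switches from the $45^\circ$ mixture to the true factors when $(\lambda_1-\lambda_2)^2$ exceeds
$$|\kappa_1+\kappa_2|\,\gamma/\gamma'=|\kappa_1+\kappa_2|\,\delta^2h\,\mathcal I\,\tau+O(\tau^2).$$
The critical relative gap between the two strengths is therefore of order $\sqrt{\tau/N}$.

### 5.4 Related Work

**Limits of SGD.** Wang et al. (2018) and Ichikawa and Hukushima (2023) prove ODE limits over order $N$ steps. Ben Arous et al. (2022) also obtain diffusive fluctuations near fixed points on the ODE time scale. Following the limit map of a fast flow is the method of Katzenberger (1991), which Li et al. (2022) applied to SGD in fixed dimension. We use this method together with a perturbed test function (Kushner, 1984).

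**Representational Drift.** The closest work is by Pashakhanloo and Koulakov (2023) and Pashakhanloo (2025). Using continuous-time approximations, they derive rotational diffusion in linear networks, with no tangential flow. The term $\sigma^2$ is the VAE counterpart of that diffusion. For $P=q=1$ and small $\eta$, its leading term $\tau^3\eta^2/32$ agrees with the autoencoder rate in Pashakhanloo (2025, Eq. 12). Pashakhanloo and Zavatone-Veth (2026) find a directed drift of scale in linear autoencoders. To our knowledge, the kurtosis drift of the VAE and the law (2) are new.

**Linear VAEs.** Lucas et al. (2019) show that linear VAEs have no additional spurious optima and recover principal directions. Supplement C.2 is a landscape argument of the same kind. Kumar and Poole (2020) note the ambiguity that remains when the decoder columns have equal norms. It can be removed by changing the objective, using non-Gaussian priors or regularizers (Stühmer et al., 2019; Kanavati and Katsnith, 2026). Here the objective keeps the ambiguity and the algorithm resolves it.

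## 6 CONCLUSION

Over order $N^2$ steps, SGD on a linear Gaussian VAE performs a noisy varimax rotation. The sign of the factors' kurtosis decides whether this disentangles or entangles them.

The result has limitations. The drift acts over order $N^2/\tau^2$ samples, so it describes a bias of training and is not an efficient algorithm. We assume a small learning rate, matched latent dimension and no weight decay. The initial overlap may be arbitrarily small, but it must not vanish as $N\to\infty$. An uninformative random start has $A=B=0$ in the limit, and the escape from that state is not treated here.

---

# Supplementary Materials

## A COMPLETE FORM OF THE UPDATES AND THE ODE

Let $y=U^\top x$, $x_\perp=x-Uy$ and $\xi=(\xi_1,\xi_2)=\Xi^\top x_\perp$. Given the past, $y$ and $\xi$ are independent, $\xi\sim\mathcal N(0,\eta G)$, and $\mathbb E\,yy^\top=PI+\rho\Lambda/\sqrt N$. We have $Q=A^\top A+G_{11}$ and $\mu=B^\top y+\xi_2$. Put
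$$e=A^\top y+\xi_1-(Q+\beta)\mu,\qquad \omega=\tau\begin{pmatrix}\mu\\ \nu e\end{pmatrix},\qquad C=\tau\begin{pmatrix}\mu\mu^\top+D&0\\0&0\end{pmatrix}.$$
The increments of $W$ and $V$ are $\frac\tau N(x\mu^\top-W(\mu\mu^\top+D))$ and $\frac{\nu\tau}Nxe^\top$. Hence
$$\mathcal M^{t+1}-\mathcal M^t=H/N+R/N^2,\tag{4}$$
where
$$\begin{aligned}H_A&=\tau\big(y\mu^\top-A(\mu\mu^\top+D)\big),& H_B&=\nu\tau\,ye^\top,\\ H_G&=\xi\omega^\top+\omega\xi^\top-GC-CG+\eta\,\omega\omega^\top,& H_D&=\tfrac{\chi\tau}2(\beta D^{-1}-Q_d-\beta).\end{aligned}$$
The remainder has only a $G$ component:
$$R_G=(\|x_\perp\|^2-\eta N)\,\omega\omega^\top-\omega\xi^\top C-C\xi\omega^\top+CGC .$$

Write $\mathbb E_t$ for expectation given the past. Uniformly on compact sets of states, and for every $p<\infty$, the conditional moments satisfy
$$\|H\|_{L^p}=O(1),\qquad\|R\|_{L^p}=O(\sqrt N),\qquad\mathbb E_tR=O(1).\tag{5}$$
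For the last bound, split $x_\perp$ into its projection on the range of $\Xi$, which has dimension at most $2M$, and the rest. The rest is independent of $\omega$, and its squared norm has mean $\eta N+O(1)$.

Since $H$ is a constant plus a quadratic form in $(y,\xi)$,
$$\mathbb E_tH=F(\mathcal M^t)+N^{-1/2}F_\Lambda(\mathcal M^t),$$
with $F_\Lambda$ smooth in the state and linear in $\Lambda$. From now on, a plain $\mathbb E$ over $(y,\xi)$ uses the law of $y$ at $\Lambda=0$. With $S=PB^\top B+\eta G_{22}$,
$$\begin{aligned}F_A&=\tau\big(PB-A(S+D)\big),\qquad F_B=\nu\tau P\big(A-B(Q+\beta)\big),\qquad F_D=H_D,\\ F_G&=\tau(LG+GL^\top)+\eta\,\mathbb E\,\omega\omega^\top,\qquad L=\begin{pmatrix}-(S+D)&\eta I\\ \nu\eta I&-\nu\eta(Q+\beta)\end{pmatrix}.\end{aligned}$$
These expressions are polynomial in $G$, and we extend them to all symmetric $G$. We write $F=\tau F^{(0)}+\tau^2F^{(1)}$.

There are two symmetries. The map $H$ is equivariant under $(\mathcal M,y)\mapsto(O\mathcal M,Oy)$. It is also equivariant under conjugating every block of $\mathcal M$ by $\Pi$ while multiplying $y,\xi_1,\xi_2$ by $\Pi$. Hence $F$ is equivariant under both actions.

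We use the following standard result (Fenichel, 1979; Falconer, 1983; see also Katzenberger, 1991).

**Fact A.1.** *Let a smooth vector field with flow $\varphi_t$ vanish on a smooth embedded manifold $\Gamma$. Suppose that at each point of $\Gamma$ all eigenvalues of its Jacobian, apart from $\dim\Gamma$ zeros, have negative real part. Then the points whose trajectories converge to a point of $\Gamma$ form an open set, on which the limit is a smooth function. If $\Gamma$ is compact, there are $C_0,c_0>0$ such that $\operatorname{dist}(\varphi_t(\mathcal M),\Gamma)\le C_0e^{-c_0t}\operatorname{dist}(\mathcal M,\Gamma)$ near $\Gamma$.*

## B PROOF OF THEOREM 4.3

We first compute derivatives of $\Phi$, then identify the generator, and then prove convergence.

### B.1 Derivatives of the Limit Map

Let $J=\partial F(\mathcal M_*)$. Near $\mathcal M_*$, let $\Theta=\log\Phi$, a skew-symmetric matrix. Derivatives in this subsection are taken at $\mathcal M_*$. Let $\mathcal S$ be the space of perturbations $v$ for which $v_A$ and $v_B$ are symmetric.

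**Lemma B.1.** *We have*
$$\partial\Theta[v]=\frac{\operatorname{skew}(\nu a\,v_A+b\,v_B)}{\nu a^2+b^2}.\tag{6}$$
*The space $\mathcal S$ is invariant under $J$, and $J|_{\mathcal S}$ has only eigenvalues with negative real part. Every smooth $\psi$ that is constant along trajectories satisfies*
$$2\,\partial^2\psi[v,Jv]=-\partial\psi\big[\partial^2F[v,v]\big].\tag{7}$$

*Proof.* At $\mathcal M_*$ we have $S+D=(Pb/a)I$ and $Q+\beta=(a/b)I$. The variations of these two matrices are symmetric, so
$$\operatorname{skew}(Jv)_A=\tau P\operatorname{skew}(v_B-\tfrac bav_A),\qquad\operatorname{skew}(Jv)_B=\nu\tau P\operatorname{skew}(v_A-\tfrac abv_B).$$
Thus $\mathcal S$ is invariant, and the right side of (6) vanishes on the range of $J$. So does the left side, because $\Theta$ is constant along trajectories.

For skew $\Omega$, both sides send the tangent vector $(a\Omega,b\Omega,0,0)$ to $\Omega$. The tangent space and the range of $J$ are complementary by Proposition 4.2. This proves (6). It also gives $\mathcal S\subset\ker\partial\Theta=\operatorname{range}J$, and hence the spectral claim.

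Differentiating the identity $\partial\psi[F]=0$ twice gives (7). ∎

**Lemma B.2.** *Let $\mathcal Q$ be a homogeneous quadratic map from symmetric to skew-symmetric matrices that commutes with conjugation by every $\Pi$. Then $\mathcal Q(Z)$ is a constant multiple of $[Z_d,Z]$.*

*Proof.* By sign changes, $\mathcal Q(Z)_{12}$ can contain only the monomials $Z_{12}Z_{jj}$, for any $j$, and $Z_{1j}Z_{2j}$, for $j\ge3$. Exchanging the indices $1$ and $2$ must reverse its sign. Only $(Z_{11}-Z_{22})Z_{12}$ survives. Permutations determine the other entries. ∎

Put $Z=yy^\top/P-I$. At $\mathcal M_*$ we have $\mu=by+\xi_2$ and $e=\xi_1-(a/b)\xi_2$. Therefore
$$H=H_0(Z)+H_1+H_2,$$
where $H_1$ is bilinear in $(y,\xi)$, $H_2$ is a centered even function of $\xi$, and
$$H_0(Z)=\Big(\tau Pb(1-ab)Z,\ \ 0,\ \ \tau Pb^2(\tau\eta\,e_1e_1^\top-ge_1e_1^\top-e_1e_1^\top g)\otimes Z,\ \ 0\Big)\in\mathcal S.\tag{8}$$
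Also $F_\Lambda(\mathcal M_*)=H_0(\rho\Lambda/P)$. Let $v_\Lambda\in\mathcal S$ solve $Jv_\Lambda=-F_\Lambda(\mathcal M_*)$.

Conjugation by $\Pi$ fixes $\mathcal M_*$ and commutes with all these constructions. By Lemma B.2 we may therefore define $\gamma$ and $\gamma'$ by the following identities in $Z$ and $\Lambda$:
$$\tfrac12\partial^2\Theta[H_0(Z),H_0(Z)]=-\frac{4P^2}{\rho^2}\,\gamma\,[Z_d,Z],\tag{9}$$
$$\partial\Theta\big[\tfrac12\partial^2F[v_\Lambda,v_\Lambda]+\partial F_\Lambda[v_\Lambda]\big]=-4\gamma'[\Lambda_d,\Lambda].\tag{10}$$

### B.2 Identification of the Generator

**Lemma B.3.** *Let $f$ be smooth on $\mathrm O(M)$ and let $\psi=f\circ\Phi$. There is a smooth $\psi_1$ on $\mathcal U_\tau$ with $\partial\psi_1[F]=-\partial\psi[F_\Lambda]$ such that, at every $O\mathcal M_*$,*
$$\tfrac12\mathbb E\,\partial^2\psi[H,H]+\partial\psi_1[F_\Lambda]=\mathcal Lf(O).$$

*Proof.* We have $\Phi(O\mathcal M)=O\Phi(\mathcal M)$. Replacing $(f,c,\Lambda)$ by $(f(O\,\cdot),O^\top c,O^\top\Lambda O)$ reduces any calculation at $O\mathcal M_*$ to one at $\mathcal M_*$.

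*The corrector.* The function $\zeta=\partial\psi[F_\Lambda]$ vanishes on $\Gamma$, by (6) and (8). Put
$$\psi_1(\mathcal M)=\int_0^\infty\zeta(\varphi_t(\mathcal M))\,dt .$$
It satisfies $\partial\psi_1[F]=-\zeta$. It is smooth by Fact A.1, applied to the system $\dot{\mathcal M}=F$, $\dot z=\zeta$ and the manifold $\Gamma\times\mathbb R$.

Differentiating $\partial\psi_1[F]=-\zeta$ at $\mathcal M_*$ gives $\partial\psi_1[Jv]=-\partial\zeta[v]$. Taking $v=v_\Lambda$ and using (7),
$$\partial\psi_1[F_\Lambda]=-\partial^2\psi[v_\Lambda,Jv_\Lambda]+\partial\psi\big[\partial F_\Lambda[v_\Lambda]\big]=\partial\psi\big[\tfrac12\partial^2F[v_\Lambda,v_\Lambda]+\partial F_\Lambda[v_\Lambda]\big].$$
Since $\nabla_{ij}\Psi(I)=-4[\Lambda_d,\Lambda]_{ij}$, equation (10) shows that this equals $\gamma'\sum_{i<j}\nabla_{ij}\Psi\,\nabla_{ij}f$.

*The diffusion.* Expanding $\psi=f(e^\Theta)$ gives
$$\partial^2\psi[H,H]=\sum_{i<j}\partial^2\Theta[H,H]_{ij}\nabla_{ij}f+\sum_{i<j,\ l<m}\partial\Theta[H]_{ij}\,\partial\Theta[H]_{lm}\nabla_{ij}\nabla_{lm}f .\tag{11}$$
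Because $a\mu+be=b(ay+\xi_1)$, equation (6) yields
$$\partial\Theta[H]=\frac{\nu\tau b}{\nu a^2+b^2}\operatorname{skew}(y\xi_1^\top).$$
The entries of $\operatorname{skew}(y\xi_1^\top)$ above the diagonal are uncorrelated, with variance $P\eta g_{11}/2$. Half the expectation of the second sum in (11) is therefore $\sigma^2\sum_{i<j}\nabla_{ij}^2f$.

*The kurtosis drift.* The terms $H_0,H_1,H_2$ are centered and uncorrelated, by independence and parity in $\xi$. The covariances of $H_1$ and $H_2$ involve the law of $y$ only through $\mathbb E\,yy^\top=PI$. Their contribution to $\mathbb E\,\partial^2\Theta[H,H]$ is thus a skew matrix invariant under conjugation by every $\Pi$, so it is zero. For $H_0$ we use (9) and
$$\mathbb E[Z_d,Z]_{ij}=\frac{\mathbb E(y_i^3y_j-y_iy_j^3)}{P^2}=\frac{\rho^2}{P^2}\,\mathbb E(c_i^3c_j-c_ic_j^3)=-\frac{\rho^2}{4P^2}\nabla_{ij}K(I).$$
Half the expectation of the first sum in (11) is therefore $\gamma\sum_{i<j}\nabla_{ij}K\,\nabla_{ij}f$. ∎

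### B.3 Convergence to the Diffusion

**Lemma B.4.** *There is a compact $\mathcal K\subset\mathcal U_\tau$ such that, with probability tending to one, $\mathcal M^t\in\mathcal K$ for all $t\le s_1N^2$. Moreover,*
$$\max_{N^{3/2}\le t\le s_1N^2}\operatorname{dist}(\mathcal M^t,\Gamma)\to0\quad\text{in probability}.$$

*Proof.* Fix an integer $T$ and $\varepsilon>0$. Uniformly for $\mathcal M^t$ in a compact subset of $\mathcal U_\tau$,
$$\mathbb P_t\Big(\max_{j\le NT}\|\mathcal M^{t+j}-\varphi_{j/N}(\mathcal M^t)\|>\varepsilon/2\Big)=O(N^{-2}).\tag{12}$$
To see this, stop the process when it leaves a compact neighborhood of the ODE trajectories. By (4) and (5), the accumulated drift differs from that of the Euler scheme by $O(N^{-1/2})$. By Burkholder's inequality, the maximum of the martingale part has fourth moment $O(N^{-2})$. The inequalities of Markov and Gronwall give (12).

Now take $\varepsilon$ small. By Fact A.1, choose $T$ so that $\varphi_T$ maps the $\varepsilon$-neighborhood of $\Gamma$, and a small ball around $\bar{\mathcal M}$, into the $\varepsilon/2$-neighborhood of $\Gamma$. Apply (12) to the $O(N)$ consecutive blocks of length $NT$. The total failure probability is $O(1/N)$.

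If $\mathcal M^0$ lies in the ball and no block fails, the first block stays in a compact subset of $\mathcal U_\tau$. Every later block starts within $\varepsilon$ of $\Gamma$ and stays within $(C_0+1)\varepsilon$ of it. One value of $\varepsilon$ gives $\mathcal K$, and letting $\varepsilon\to0$ gives the second claim. ∎

*Proof of Theorem 4.3.* Stop the process when it leaves $\mathcal K$. Given $f$, multiply $\psi$ and $\psi_1$ by a smooth cutoff that equals one near $\mathcal K$ and has compact support in $\mathcal U_\tau$. Set $\psi_N=\psi+N^{-1/2}\psi_1$.

Moments of $y$ differ from their values at $\Lambda=0$ by $O(N^{-1/2})$. Taylor's formula with (4) and (5) therefore gives, uniformly on $\mathcal K$,
$$\begin{aligned}\mathbb E_t\psi_N(\mathcal M^{t+1})-\psi_N(\mathcal M^t)={}&N^{-1}\partial\psi[F]+N^{-3/2}\big(\partial\psi[F_\Lambda]+\partial\psi_1[F]\big)\\&+N^{-2}\big(\tfrac12\mathbb E\,\partial^2\psi[H,H]+\partial\psi_1[F_\Lambda]+\partial\psi[\mathbb E_tR]\big)+O(N^{-5/2}).\end{aligned}$$
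The first two terms vanish. By (6), the derivative of $\psi$ in the $G$ directions vanishes on $\Gamma$, so $\partial\psi[\mathbb E_tR]=O(\operatorname{dist}(\mathcal M^t,\Gamma))$. Lemma B.3 now gives
$$\mathbb E_t\psi_N(\mathcal M^{t+1})-\psi_N(\mathcal M^t)=N^{-2}\Big(\mathcal Lf(\Phi(\mathcal M^t))+O\big(\operatorname{dist}(\mathcal M^t,\Gamma)+N^{-1/2}\big)\Big).\tag{13}$$

Each step of $\psi_N(\mathcal M^t)$ has drift $O(N^{-2})$ and conditional fourth moment $O(N^{-4})$. By Burkholder's inequality, its increment over $j\le s_1N^2$ steps has fourth moment $O((j/N^2)^2)$. Kolmogorov's criterion gives tightness of its linear interpolation on the scale $N^2$. Taking for $f$ the matrix entries and using Lemma B.4, we see that $\Phi(\mathcal M^{\lfloor sN^2\rfloor})$ is tight on $[0,s_1]$, with continuous limits.

By Lemma B.4, the errors in (13), summed over $t\le s_1N^2$, tend to zero in $L^1$. Every limit therefore solves the martingale problem for $\mathcal L$ started at $\Phi(\bar{\mathcal M})$. For a smooth elliptic generator on a compact manifold this problem has a unique solution (Ethier and Kurtz, 1986), so the whole sequence converges. Lemma B.4 also gives $\mathcal M^t-\Phi(\mathcal M^t)\mathcal M_*\to0$ in probability, uniformly for $s_0N^2\le t\le s_1N^2$.

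Finally, with $\mathcal V=(\gamma K+\gamma'\Psi)/\sigma^2$,
$$\mathcal Lf=\sigma^2e^{-\mathcal V}\sum_{i<j}\nabla_{ij}\big(e^{\mathcal V}\nabla_{ij}f\big).$$
Hence (2) is reversible. An elliptic diffusion on a compact connected manifold converges to its unique invariant law. ∎

## C STABILITY ANALYSIS OF FIXED POINTS

This section proves Proposition 4.2.

### C.1 Local Stability

The stated values at $\tau=0$ give a zero of $F^{(0)}$, with $S+D=I$ and $Q+\beta=PI$. The linearized equation for $G$ is closed, with $L=L_0\otimes I$ and
$$L_0=\begin{pmatrix}-1&\eta\\ \nu\eta&-\nu\eta P\end{pmatrix}.$$
It is stable, since $\operatorname{tr}L_0<0$ and $\det L_0=\nu\eta\rho>0$.

On the invariant set $G=0$, write $A=a(I+X)$, $B=b(I+Y)$ and $D=\delta(I+\Delta)$. For use in Supplement D, we allow $y$ to have covariance $P(I+\bar Z)$. In this section $\bar Z=0$. The equations for $X$ and $Y$ are
$$\begin{aligned}\dot X&=(I+\bar Z)(I+Y)-(I+X)\big\{(1-\delta)(I+Y)^\top(I+\bar Z)(I+Y)+\delta(I+\Delta)\big\},\\ \dot Y&=q(I+\bar Z)\big\{I+X-(I+Y)\big((1-\delta)(I+X)^\top(I+X)+\delta\big)\big\}.\end{aligned}\tag{14}$$
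To first order, $\dot\Delta=-r(\Delta+hX_d)$.

The linearization splits into three parts. The skew parts obey $\dot X=Y-X$ and $\dot Y=q(X-Y)$, with eigenvalues $0$ and $-(1+q)$. Each off-diagonal entry of the symmetric parts of $(X,Y)$ evolves with matrix $-J_o$, and each diagonal entry of $(X,Y,\Delta)$ with matrix $-J_d$, where
$$J_o=\begin{pmatrix}1&k\\ qk&q\end{pmatrix},\qquad J_d=\begin{pmatrix}1&k&\delta\\ qk&q&0\\ rh&0&r\end{pmatrix}=\operatorname{diag}\Big(1,q,\frac{rh}\delta\Big)\begin{pmatrix}1&k&\delta\\ k&1&0\\ \delta&0&\delta/h\end{pmatrix}.$$
The last matrix has leading minors $1$, $1-k^2=2\delta h$ and $\delta^2$. So $J_o$ and $J_d$ are diagonally similar to positive definite symmetric matrices. Thus $\partial F^{(0)}$ has exactly $\dim \mathrm O(M)$ zero eigenvalues, and the others have negative real part.

The field $F^{(0)}+\tau F^{(1)}$ preserves the space of states whose blocks are multiples of $I$. On that space its Jacobian at the above point is invertible when $\tau=0$. The implicit function theorem gives $\mathcal M_*(\tau)$, smooth for small $|\tau|$. Its orbit $\Gamma$ supplies $\dim\mathrm O(M)$ zero eigenvalues, and the others remain stable by continuity.

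At $\tau=0$ we have $e=0$ and $\mathbb E\,\mu\mu^\top=(1-\delta)I$. Hence $g=\tau g^{(1)}+O(\tau^2)$, where
$$L_0g^{(1)}+g^{(1)}L_0^\top+\eta(1-\delta)e_1e_1^\top=0 .$$
The solution is positive definite, because $L_0$ is stable and $e_1$, $L_0e_1$ are linearly independent. Solving the three linear equations gives
$$g_{11}=\frac{\eta(1-\delta)P(\rho+\eta q)}{2\rho(P+\eta q)}\,\tau+O(\tau^2).\tag{15}$$

Now apply Fact A.1 to $F^{(0)}+\tau F^{(1)}$, with $\tau$ as an additional constant coordinate. The basin is open in $(\mathcal M,\tau)$, and $\Phi$ is jointly smooth, including at $\tau=0$. This proves parts 1 and 2.

### C.2 Basin of Attraction

By this openness, it suffices for part 3 to show that almost every trajectory of $F^{(0)}$ converges to $\Gamma$.

The flow of $F^{(0)}$ is the macroscopic image of the gradient flow of $\mathbb E\,l$, with rates $(1,\nu,\chi)$, in dimension $N=3M$ and with covariance $\Sigma=\rho UU^\top+\eta I$. The Gram map on invertible $2M\times2M$ matrices is a submersion onto the positive definite cone. It therefore suffices to treat almost every $(W,V,D)$.

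The loss is analytic and has compact sublevel sets, so every trajectory converges to a critical point (Łojasiewicz, 1984). Critical points with a negative Hessian direction together attract only a null set (Lee et al., 2019, applied to the time-one map). We show that every other critical point lies over $\Gamma$.

At a critical point, $V=W(Q+\beta)^{-1}$ and $D_{ii}=\beta/(Q_{ii}+\beta)$. Substituting these expressions gives, up to a constant, the reduced loss
$$\tilde l(W)=-\tfrac12\operatorname{tr}\big((Q+\beta)^{-1}W^\top\Sigma W\big)+\tfrac\beta2\sum_i\log(Q_{ii}+\beta).$$
A negative Hessian direction of $\tilde l$ gives one for the full loss.

Suppose $Q_{ij}\ne0$ for some $i\ne j$, and rotate columns $i$ and $j$ by an angle $\theta$. The first term of $\tilde l$ is unchanged, and $(Q_{ii}+\beta)(Q_{jj}+\beta)$ equals a constant plus $Q_{ij}(\theta)^2$. Criticality forces $Q_{ij}'=0$. Since $Q_{ij}''=-4Q_{ij}$, the second derivative of $\tilde l$ is negative.

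Suppose instead that $Q$ is diagonal. Criticality then reads
$$\Sigma W=W\big((Q+\beta)^{-1}W^\top\Sigma W+\beta\big).$$
Multiplying by $W^\top$ gives $W^\top\Sigma W=(Q+\beta)Q$, and hence $\Sigma W=W(Q+\beta)$. Each column is thus zero or an eigenvector with eigenvalue $Q_{ii}+\beta\in\{\eta,P\}$.

If some $Q_{ii}+\beta<P$, there is a unit vector $u$ in the range of $U$ orthogonal to all columns. Adding $\varepsilon u$ to column $i$ changes $\tilde l$ by
$$\frac{\varepsilon^2}2\Big(1-\frac P{Q_{ii}+\beta}\Big)+O(\varepsilon^4),$$
so this is a negative direction. The only remaining case is $W=\sqrt{P-\beta}\,UO$, which lies over $\Gamma$. ∎

## D PROOF OF THEOREM 5.1

The expansion of $\sigma^2$ follows by inserting (15) into the formula of Theorem 4.3.

By Supplement C.1 and (8), the quantities $\Theta$, $F/\tau$, $F_\Lambda/\tau$, $H_0/\tau$ and $v_\Lambda$ are smooth in $\tau$ at zero. By (9) and (10), so are $\gamma/\tau^2$ and $\gamma'/\tau$. It remains to evaluate them at $\tau=0$.

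There $H_0(Z)/\tau$ is the perturbation with $X=\delta Z$ and $Y$, $\Delta$, $G$ zero. We may therefore work with (14). Equation (6) becomes
$$\partial\Theta=\operatorname{skew}(qX+Y)/(1+q).$$
For symmetric $X,Y,\bar Z$, the second-order terms of (14), modulo symmetric matrices, are
$$\dot X:\ \ \bar ZY-X\big(hY+\delta\Delta+(1-\delta)\bar Z\big),\qquad\qquad \dot Y/q:\ \ -hYX-\bar Z(kX+Y).$$
Adding their skew parts, we find that the second-order part of $\operatorname{skew}(q\dot X+\dot Y)/(1+q)$ is
$$-\frac{q\delta}{2(1+q)}\,[X,\ \Delta+\bar Z].\tag{16}$$

### D.1 The Coefficient $\gamma'$

Take $\bar Z=\rho\Lambda/P$. The first-order forcing in (14) is $\delta\bar Z$, in the equation for $X$ only. Solving with $J_o$ and $J_d$ shows that $v_\Lambda$ has
$$X=\frac{\bar Z_d}h+\frac{\bar Z_o}{2h},\qquad Y=-kX,\qquad\Delta=-\bar Z_d .$$
Hence $[X,\Delta+\bar Z]=[\bar Z_d,\bar Z]/h$. The left side of (10), divided by $\tau$, tends to (16) evaluated at this perturbation. This gives the stated value of $\gamma'$.

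### D.2 The Coefficient $\gamma$

Take $\bar Z=0$. Let $u_t$ solve the linearized equation of $F^{(0)}$, starting from $X=\delta Z$ and $Y=\Delta=0$. It decays exponentially, so integrating (7) gives
$$\tfrac12\partial^2\Theta[u_0,u_0]=\int_0^\infty\partial\Theta\big[\tfrac12\partial^2F^{(0)}[u_t,u_t]\big]\,dt .$$
Put $(x_o,y_o)^\top=e^{-tJ_o}e_1$ and $(x_d,y_d,z_d)^\top=e^{-tJ_d}e_1$. Then $X=\delta(x_dZ_d+x_oZ_o)$ and $\Delta=\delta z_dZ_d$. By (16),
$$\tfrac12\partial^2\Theta[u_0,u_0]=\frac{q\delta^3}{2(1+q)}\Big(\int_0^\infty x_oz_d\,dt\Big)[Z_d,Z].\tag{17}$$

The sign of the integral can be read off directly. The functions $x_o$ and $x_d$ are positive, because they equal diagonal entries of exponentials of symmetric matrices. Therefore, for $t>0$,
$$z_d(t)=-rh\int_0^te^{-r(t-t')}x_d(t')\,dt'<0 .$$

For its value, let $T=\int_0^\infty(x_o,y_o)^\top(x_d,y_d,z_d)\,dt$. This $2\times3$ matrix solves $J_oT+TJ_d^\top=e_1e_1^\top$. Eliminating its first two columns leaves
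$$\begin{pmatrix}\alpha_1&k(1+\bar r)\\ kq(1+\bar r)&\alpha_2\end{pmatrix}\begin{pmatrix}T_{13}\\T_{23}\end{pmatrix}=\frac{\bar r}\delta\begin{pmatrix}-(1+q-k^2)\\ kq\end{pmatrix}.$$
Hence $\int_0^\infty x_oz_d\,dt=T_{13}=-\mathcal I$, with $\mathcal I$ as in (3). Comparing (17) with (9) gives
$$\lim_{\tau\to0}\frac\gamma{\tau^2}=\frac{\rho^2q\,\delta^3\,\mathcal I}{8P^2(1+q)} .\qquad∎$$
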